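\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\cG{\mathcal{G}}
\newcommand\cN{\mathcal{N}}
\newcommand\cP{\mathcal{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Exponential and Near-Optimal Rates for Neural Networks on One-Dimensional Time-Homogeneous Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the variational inequality of finite-horizon optimal stopping in one space dimension. The payoff and the operator do not depend on time, and the operator is uniformly parabolic, with nonnegative discount rate and coefficients that are bounded and analytic in a strip. We prove that computing the solution costs, up to logarithmic factors, no more than approximating the payoff by piecewise polynomials. Nothing is assumed about the free boundaries. For a continuous payoff with $m$ polynomial pieces, an algorithm using $m\poly(L)$ operations on real numbers returns a deep neural network of size $m\poly(L)$ with uniform error $2^{-L}$, expiry included. Here $L$ also bounds the degree, the spatial range, and the logarithms of $m$ and of the Lipschitz constant. For piecewise analytic payoffs of exponential growth, such as the American put, accuracy $\eps$ therefore costs $(\log 1/\eps)^{O(1)}$ operations. For $C^k$ payoffs with derivatives of exponential growth it costs $\eps^{-1/k}(\log 1/\eps)^{O(1)}$. This power is optimal for every $k\ge1$, although the solution is in general not $C^2$. The upper bounds pass by duality to the nonlinear problem of optimal investment and stopping. The weights are constructed directly and are not obtained by training.
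\end{abstract}

\noindent\textbf{Keywords:} Variational inequality, neural network approximation, exponential convergence, American option, Stefan problem, optimal investment and stopping.

\medskip
\noindent\textbf{MSC2020 Subject Classification:} 65K15, 65Y20, 68T07, 60G40, 35R35.

\section{Introduction}\label{sec:one}
For a linear parabolic equation, smoother data allow faster numerical methods, and analytic data allow exponential convergence. Optimal stopping appears to destroy this principle. However smooth the payoff is, the second derivative of the value function usually jumps across a free boundary whose position is unknown. There may be many such boundaries. They may collide, stall, or move with unbounded speed. Even the single boundary of the American put behaves like $\sqrt{t\log(1/t)}$ at time $t$ before expiry, see \cite{GO}.

\cite{ZZ} propose to represent the value function by one neural network on the whole space-time domain. A main reason is that the number and the arrangement of the free boundaries are not known in advance. This is already so in their principal application, the dual of the investment and stopping problem of \cite{MXZ}, which has one space dimension and time-independent data. They prove convergence in a Sobolev norm, assuming a $C^{1,2}$ solution and uniform bounds on the residuals, and they give no rate. Their work leads to a quantitative question. How large must such a network be, and how much work is needed to find it, when nothing is known about the free boundaries?

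Earlier work on this question falls into three groups. The first uses trees and grids, for which the proved rates are algebraic. For example, \cite{Lam} bounds the error of the binomial method for the put by $(\log n)^{\alpha}/n$, where $n$ is the number of time steps.

The second group tracks the free boundary, often through the integral equation of \cite{Kim} and \cite{Jac}. The spectral schemes of \cite{Gre}, \cite{SZT} and \cite{ALO} are the methods closest to ours, and the last is extremely accurate in experiments on puts and calls. We are not aware of a proof of exponential convergence for these or any other method, even for the put. The underlying qualitative theory is classical. \cite{vM} and \cite{Fr75} relate optimal stopping to the Stefan problem and study the structure and smoothness of the boundary, and \cite{Fr76} proves analyticity of a Stefan front. These results give no bounds that are uniform in the payoff or through expiry and collisions.

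The third group concerns neural networks. \cite{Gon} obtains size bounds polynomial in the dimension and in $1/\eps$ for stopping in discrete time. \cite{Dam} gives a posteriori error certificates for parabolic obstacle problems. \cite{MOPS} prove exponential rates for analytic functions with point and edge singularities, whose locations are prescribed.

In this paper we answer the question for time-homogeneous problems in one space dimension with analytic coefficients. The free boundaries cost only logarithmic factors. The main results are as follows.
\begin{enumerate}
\item For a payoff with $m$ polynomial pieces, a network of accuracy $2^{-L}$ is computed in $m\poly(L)$ operations, where $L$ also bounds the remaining size parameters of the payoff, see Theorem \ref{thm:main}. The bound is uniform over all such payoffs.
\item Under exponential growth conditions, piecewise analytic payoffs cost $(\log1/\eps)^{O(1)}$ operations and $C^k$ payoffs cost $\eps^{-1/k}(\log1/\eps)^{O(1)}$, see Theorem \ref{thm:rates}. In particular, $n$ digits of the American put price take $n^{O(1)}$ operations.
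\item No deterministic or randomized algorithm that samples the payoff can improve the power $1/k$, even for a single price, see Theorem \ref{thm:lower}.
\item The upper bounds hold for the primal value function of optimal investment and stopping whenever the usual duality relation holds, see Theorem \ref{thm:primal}.
\end{enumerate}
Theorem \ref{thm:main} resembles the theorem of \cite{DL} that one-dimensional convex conservation laws preserve high-order approximability although shocks form. Our setting is narrower than that of \cite{ZZ}, who allow several dimensions and time-dependent data and use one hidden layer.

The main difficulty is to bound the number of time steps. We view $\partial_tu$ as the temperature of a melting problem in which the stopping region is ice. The classical Volterra equation for a front, see Chapter 8 of \cite{Fr64}, is a contraction only for a time that depends on the ratio of temperature to latent heat. That ratio can be exponentially large in $L$. We prove that the heat flux at a front is at most $O(L^2)$ times its own past average, up to a negligible term, see Lemma \ref{lem:flux}. Hence the time steps may grow geometrically after a front enters a new piece of the payoff, and each piece is crossed in $\poly(L)$ steps.

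A second difficulty is that errors must not be amplified from step to step, since the number of steps exceeds the number of digits carried. We never compare the computed fronts with the true ones. We control a residual that is only added to at each step, and we convert it into an error bound at the end. To make the cost nearly linear in $m$, we decouple the fronts on short time intervals and sum the history through moments, an idea from fast algorithms for heat potentials such as that of \cite{GS}.

The paper is organized as follows. Section \ref{sec:two} formulates the problem and states the main theorem. Section \ref{sec:three} gives the rates and the lower bound. Section \ref{sec:four} treats optimal investment and stopping, and Section \ref{sec:five} gives examples. Section \ref{sec:proofs} contains all proofs. Section \ref{sec:conclusions} concludes.

{\bf Notations}. We write $x^+=\max\{x,0\}$ and $\clip(x;\alpha,\beta)=\alpha+(x-\alpha)^+-(x-\beta)^+$ for $\alpha\le\beta$. The length of an interval $I$ is $|I|$. The letter $K$ denotes constants that depend only on the fixed data of the statement at hand, and never on $m$, $L$ or $\eps$. The letter $\kappa$ denotes absolute constants, and $\poly(L)$ is a quantity bounded by $KL^\kappa$.

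{\bf Networks and cost}. A network is a composition of affine maps and componentwise activations. The activation is $x^+$ (ReLU) unless another is named. The \emph{size} is the number of nonzero weights and biases. An \emph{operation} is an arithmetic operation, comparison or square root on real numbers, or one evaluation of a coefficient or of the payoff at a real point. We do not analyze rounding errors.

\section{Model Formulation and the Main Approximation Theorem}\label{sec:two}
Let $t$ denote the time to expiry and consider
\begin{equation}\label{eq:VI}
\begin{cases}
\min\{\cG[u],\,u-g\}=0, & (t,x)\in(0,T]\times\bR,\\
u(0,x)=g(x), & x\in\bR,
\end{cases}
\qquad
\cG[u]:=\partial_tu-a\,\partial_x^2u+b\,\partial_xu+cu.
\end{equation}

\begin{assumption}\label{ass:op}
The coefficients $a,b,c$ are real functions of $x$ alone and extend to bounded holomorphic functions on a strip $|\operatorname{Im}z|<r_0$. Moreover, $\inf_\bR a>0$ and $c\ge0$ on $\bR$.
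\end{assumption}

Let $dX_r=-b(X_r)\,dr+\sqrt{2a(X_r)}\,dW_r$ with $X_0=x$, and let $D_r=\exp(-\int_0^rc(X_{r'})\,dr')$. For a continuous payoff $g=g(x)$ of at most exponential growth, the solution of \eqref{eq:VI} is understood as the value function
\begin{equation}\label{eq:value}
u(t,x)=\sup_{\tau\le t}\bE[D_\tau\, g(X_\tau)],
\end{equation}
where $\tau$ runs over stopping times. See \cite{JLL} for its relation to the variational formulation. Our proofs use only \eqref{eq:value}.

For integers $L\ge2$ and $1\le m\le2^L$, let $\cP_{m,L}$ be the set of functions $g:\bR\to\bR$ that have Lipschitz constant at most $2^L$, vanish outside $[-L,L]$, and are polynomials of degree at most $L$ on each interval of a partition of $[-L,L]$ into $m$ intervals. Such a function is given by its breakpoints and coefficients.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:op} hold. There is an algorithm that, given $g\in\cP_{m,L}$, uses at most $KmL^\kappa$ operations and returns a network $f$ with
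\[
\sup_{[0,T]\times[-L,L]}|f-u|\le2^{-L}.
\]
The network has size at most $KmL^\kappa$, depth at most $KL^\kappa$, and weights bounded by $2^{KL^\kappa}$. The exponent $\kappa$ is absolute, and $K$ depends only on $T$ and the bounds in Assumption \ref{ass:op}.
\end{theorem}
\begin{proof}
See \ref{pf:main}.
\end{proof}

\begin{remark}
The payoff may have convex and concave kinks. The function $\cG[g]$ may vanish to high order or on intervals, and its sign changes may be arbitrarily close together. The algorithm is not told the number of free boundaries.
\end{remark}

The choice of activation is immaterial for the size bound. The next statement covers the bounded nonconstant $C^2$ activations used by \cite{ZZ}.

\begin{proposition}\label{prop:act}
Let $\psi\in C^2(\bR)$ be non-affine. Let $f$ be a ReLU network of size $N\le2^{\poly(L)}$ and depth $\poly(L)$, with weights bounded by $2^{\poly(L)}$. Then some network with activation $\psi$, size $N\poly(L)$ and depth $\poly(L)$ is within $2^{-L}$ of $f$ on all inputs bounded by $2^L$.
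\end{proposition}
\begin{proof}
See \ref{pf:act}.
\end{proof}

\section{Convergence Rates of Neural Network Approximations}\label{sec:three}
\subsection{Upper Bounds}
We consider two classes of payoffs. In both, $C\ge1$ is a given constant.

\begin{assumption}\label{ass:an}
The payoff $g$ is continuous, and $\bR$ is the union of finitely many given closed intervals. On each of them $g$ agrees with a function that is holomorphic, and bounded by $Ce^{C|z|}$, within distance $1/C$ of that interval.
\end{assumption}

\begin{assumption}\label{ass:Ck}
For some integer $k\ge1$, $g\in C^k(\bR)$ and $|g^{(j)}(x)|\le Ce^{C|x|}$ for $0\le j\le k$.
\end{assumption}

\begin{theorem}\label{thm:rates}
Let Assumption \ref{ass:op} hold, let $\Omega$ be a bounded interval, and let $0<\eps<1/2$. One can compute in $N(\eps)$ operations a network $f$ of size at most $N(\eps)$ with $\sup_{[0,T]\times\Omega}|f-u|\le\eps$, where
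\begin{equation}\label{eq:N}
N(\eps)=\begin{cases}
K(\log1/\eps)^\kappa & \text{under Assumption \ref{ass:an}},\\
K\eps^{-1/k}(\log1/\eps)^\kappa & \text{under Assumption \ref{ass:Ck}}.
\end{cases}
\end{equation}
The depth and the logarithm of the largest weight are at most $K(\log1/\eps)^\kappa$.
\end{theorem}
\begin{proof}
See \ref{pf:rates}.
\end{proof}

Thus $N$ operations give error $K\exp(-N^{1/\kappa}/K)$ in the first case, and error $N^{-k}$ up to a logarithmic factor in the second.

\subsection{A Lower Bound}
\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass:op} hold and let $k\ge1$. Suppose that an algorithm, possibly adaptive and randomized, evaluates $g$ at no more than $n\ge1$ points. Suppose that it estimates $u(T,0)$ with mean absolute error at most $\eps$ for every $g$ with $\max_{j\le k}\|g^{(j)}\|_\infty\le1$. Then $n\ge\eps^{-1/k}/K$.
\end{theorem}
\begin{proof}
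See \ref{pf:lower}.
\end{proof}

\section{Application to Optimal Investment and Stopping}\label{sec:four}
We use the model of \cite{MXZ} and of Section 4 in \cite{ZZ}. The interest rate is $r>0$, the market price of risk is $\theta\ne0$, and the discount rate is $\beta>0$. Wealth follows $d\mathcal X_t=r\mathcal X_t\,dt+\pi_t(\theta\,dt+dW_t)$, where $\pi$ is the risky position multiplied by the volatility. The utility $U$ is increasing and concave on $[0,\infty)$, with $U(0)=0$, $U(\infty)=\infty$ and $U(x)\le C(1+x^\alpha)$ for some $\alpha\in(0,1)$. It equals $-\infty$ on $(-\infty,0)$. In calendar time $t$, and with a wealth threshold $\underline x$, the primal value is
\[
V(t,x)=\sup_{\pi,\ t\le\tau\le T}\bE\big[e^{-\beta(\tau-t)}U(\mathcal X_\tau-\underline x)\mid\mathcal X_t=x\big].
\]
Its variational inequality is fully nonlinear:
\[
\min\Big\{-\partial_tV+\frac{\theta^2}{2}\frac{(\partial_xV)^2}{\partial_x^2V}-rx\,\partial_xV+\beta V,\ V-U(x-\underline x)\Big\}=0.
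\]
Let $\tilde U(y)=\sup_{x\ge0}\{U(x)-xy\}$. The dual value is $\tilde V(t,y)=u(T-t,\log y)$, where $u$ solves \eqref{eq:VI} with
\begin{equation}\label{eq:dualdata}
a=\theta^2/2,\qquad b=r-\beta+\theta^2/2,\qquad c=\beta,\qquad g(z)=\tilde U(e^z)-\underline x\,e^z.
\end{equation}
The duality relation used in both papers is
\begin{equation}\label{eq:dual}
V(t,x)=\inf_{y>0}\{\tilde V(t,y)+xy\},\qquad x>\underline x.
\end{equation}

\begin{theorem}\label{thm:primal}
Suppose that \eqref{eq:dual} holds and that $g$ in \eqref{eq:dualdata} satisfies Assumption \ref{ass:an} or Assumption \ref{ass:Ck}. Let $M_x\subset(\underline x,\infty)$ be compact and let $0<\eps<1/2$. With $N(\eps)$ as in \eqref{eq:N}, one can compute in $N(\eps)$ operations a network $f$ of size at most $N(\eps)$ such that $\sup_{[0,T]\times M_x}|f-V|\le\eps$.
\end{theorem}
\begin{proof}
See \ref{pf:primal}.
\end{proof}

The estimate holds at every time, and the minimization in \eqref{eq:dual} is carried out inside the network.

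\section{Examples}\label{sec:five}
\begin{example}
In logarithmic price, the Black--Scholes model with a nonnegative interest rate and any dividend yield satisfies Assumption \ref{ass:op}. So does a local volatility model whose volatility is bounded away from zero on $\bR$, and is bounded and analytic in a strip. Puts, calls, straddles and butterflies satisfy Assumption \ref{ass:an}. Their American prices therefore cost $(\log1/\eps)^{O(1)}$ operations.
\end{example}

\begin{example}
For power utility, $\tilde U$ is a multiple of a power of $y$. For the non-HARA utility tested by \cite{ZZ}, $\tilde U(y)=y^{-3}/3+y^{-1}$. In both cases $g$ is a finite sum of exponentials, so Theorem \ref{thm:primal} gives the exponential rate.
\end{example}

\begin{example}
The other test problem of \cite{ZZ} is a put on the product of $d$ geometric Brownian motions. The product is itself a geometric Brownian motion. If its variance is positive, Theorem \ref{thm:rates} gives a network in the $d$ logarithmic prices of size $O(d)+K(\log1/\eps)^\kappa$. Here $K$ depends on the total variance and drift and on the range of the product.
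\end{example}

\section{Proofs}\label{sec:proofs}
We may assume that $L$ exceeds any fixed constant. Put $\omega=2^{-L^2}$. A quantity is \emph{moderate} if its absolute value is at most $2^{KL}$, and \emph{negligible} if it is at most $2^{KL}\omega$. The constants are the same at every step of the algorithm, so a moderate number of negligible errors has a negligible sum. All polynomials below have degree $\poly(L)$. We use three standard facts.

\begin{itemize}
\item[(F1)] Interpolation of degree $n$ at the Chebyshev points of an interval $J$ has operator norm at most $1+\log(n+1)$. Its error is at most $4M\varrho^{-n}/(\varrho-1)$ for a function that is holomorphic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho>1$. See Theorems 8.2 and 15.2 in \cite{Tre}. A polynomial $q$ of degree $n$ satisfies Markov's inequality $\sup_J|q'|\le2n^2|J|^{-1}\sup_J|q|$.

Call a function \emph{computable} if it is holomorphic with at most exponential growth in a strip around $\bR$, and each of its values on $[-n,n]$ can be found within $2^{-n}$ in $\poly(n)$ operations. By the inequalities above, a polynomial within $2^{-n}$ of it in $C^1[-n,n]$ can then be found in $\poly(n)$ operations. Hence its derivative and its primitive are computable.

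\item[(F2)] Piecewise polynomials with a moderate total number $N$ of pieces can be added in $N\poly(L)$ operations, by sorting the breakpoints. If $F$ is a moderately bounded piecewise polynomial with $N$ pieces, then at the same cost one can find a piecewise polynomial $F^\oplus$ with $0\le F^\oplus\le F^+$ and $F^+-F^\oplus$ negligible. Indeed, on each piece $J$ enclose the roots in intervals of length $\omega|J|$ by Sturm sequences and bisection. Set $F^\oplus=0$ on these intervals and $F^\oplus=F^+$ elsewhere, and apply Markov's inequality.

\item[(F3)] An explicit ReLU network of size $\poly(n)$, with weights bounded by $2^{O(n)}$, multiplies two numbers bounded by $2^n$ with error at most $2^{-n}$, see Proposition 3 in \cite{Yar}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\subsubsection*{Step 1. Normalization}
We first reduce to $T=1$ and $a\equiv1$. Let $\zeta(x)=\int_0^x(Ta)^{-1/2}$. On a narrower strip, $\zeta'$ is bounded and $\operatorname{Re}\zeta'$ is bounded away from zero. So $\zeta^{-1}$ is holomorphic with bounded derivative on a strip. In the variables $(t/T,\zeta(x))$ the leading coefficient is $1$, and the other two are $T(b\zeta'-a\zeta'')\circ\zeta^{-1}$ and $Tc\circ\zeta^{-1}$. They satisfy Assumption \ref{ass:op}. By (F1) and bisection they are computable, as are $\zeta$ and $\zeta^{-1}$. This is the only access to the coefficients that we need.

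In the new payoff $g\circ\zeta^{-1}$, replace $\zeta^{-1}$ on $\zeta([-L-1,L+1])$ by a polynomial within $2^{-4L}$ in $C^1$. Enclose each resulting breakpoint in a dyadic interval of length $2^{-4L}$, and interpolate linearly on these intervals. This changes the payoff, and by \eqref{eq:value} the solution, by at most $K2^{-3L}$. The result belongs to $\cP_{O(m),L'}$ for some $L'=\poly(L)$, which we take at least $KL$. The new diffusion has additive noise and Lipschitz coefficients, so by \eqref{eq:value} its value function has Lipschitz constant at most $KL2^L$ in space. It is therefore enough to compose a network for the new problem with a network within $2^{-4L}$ of $\zeta$, which (F1) and (F3) provide. From now on $T=1$ and $a\equiv1$.

\subsubsection*{Step 2. The fundamental solution}
Let $\Gamma(t,x,y)$ be the fundamental solution of $\cG$, with $\Gamma=0$ for $t\le0$. Put
\[
P_tF(x)=\int\Gamma(t,x,y)F(y)\,dy=\bE[D_tF(X_t)].
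\]
Since $c\ge0$, the operator $P_t$ is a positive contraction in the supremum norm. Write
\[
\Gamma(t,x,y)=p(t,x-y)A(t,x,y),\qquad p(t,x)=(4\pi t)^{-1/2}e^{-x^2/4t}.
\]

\begin{lemma}\label{lem:kernel}
(a) The function $A$ is holomorphic for $|\arg t|<\pi/4$, $0<|t|<2$ and $x,y$ in a strip around $\bR$. There $A$ and its space derivatives of order at most two are bounded by $Ke^{K|x-y|}$. For real arguments, $A>0$, $|\partial_x\log A|\le K$ and $|A(t,x,x)-1|\le Kt$.

(b) In $\poly(L)$ operations one can find a polynomial $\tilde A$ such that $A-\tilde A$ and $\partial_x(A-\tilde A)$ are negligible on $(0,1]\times[-6L,6L]^2$.
\end{lemma}
\begin{proof}
Put $q=c+b^2/4-b'/2$ and let $\mathsf b$ be a standard Brownian bridge. Removing the drift and applying the Feynman--Kac formula gives
\[
A=e^{\frac12\int_y^xb}\ \bE\exp\Big(-t\int_0^1q\big(y+\varrho(x-y)+\sqrt{2t}\,\mathsf b_\varrho\big)\,d\varrho\Big).
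\]
Expand the expectation as $\sum_nA_n$ in powers of $q$. The term $A_n$ is $(-t)^n/n!$ times an average of integrals of $\prod_{j\le n}q(y+\varrho_j(x-y)+z_j)$ against centred Gaussian densities in $z\in\bR^n$ with covariance proportional to $t$. Such a density is holomorphic in $t$, and its $L^1$ norm is $(\cos\arg t)^{-n/2}$. Hence $A_n$ is holomorphic and $|A_n|\le(K|t|)^n/n!$. For real arguments the expectation is at least $e^{-Kt}$. Part (a) follows from Cauchy's estimates.

For (b), keep the terms with $n\le L^2$; the remainder is negligible. By (F1), choose a polynomial $\tilde q$ of degree at most $KL^7$ within $\omega$ of $q$ on $[-L^5,L^5]$. Outside this interval, Chebyshev's bound on the growth of polynomials gives $|\tilde q(z)|\le K(2|z|/L^5)^{KL^7}\le e^{KL^2|z|}$. The maximal modulus $M$ of the bridge path satisfies $\mathbb P(M>z)\le2e^{-z^2/2}$ for $z\ge L^5$. So replacing $q$ by $\tilde q$ changes the truncated series by at most $K\omega+\bE[e^{KL^4M};M>L^5]$, which is negligible.

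The new terms satisfy $\tilde A_0=1$ and
\[
\tilde A_{n+1}(t,x,y)=-t\int_0^1\bE\big[\tilde q(Z_\varrho)\tilde A_n(\varrho t,Z_\varrho,y)\big]\,d\varrho,
\]
where $Z_\varrho$ is Gaussian with mean $y+\varrho(x-y)$ and variance $2t\varrho(1-\varrho)$. They are polynomials of degree at most $n(1+\deg\tilde q)$, obtained exactly from Gaussian moments. The factor $e^{\frac12\int_y^xb}$ is approximated by (F1). For the derivative, compare $\tilde A$ with a Chebyshev interpolant of $A$ in $x$ and use Markov's inequality.
\end{proof}

Part (a) gives, for $0<t\le1$,
\begin{equation}\label{eq:gauss}
\Gamma+\sqrt t\,(|\partial_x\Gamma|+|\partial_y\Gamma|)\le Kt^{-1/2}e^{-(x-y)^2/5t}.
\end{equation}
The exponential is at most $\omega$ when $|x-y|\ge2L\sqrt t$. We refer to the following consequence as the \emph{tail estimate}. If $1/h$ is moderate, then moderately bounded initial data and sources of moderate mass have a negligible effect at distance at least $2L\sqrt h$ during a time $h$.

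We use the \emph{scales} $\lambda=2^{-i}$, $0\le i\le2L^2$. The function $\sqrt\lambda\,p(\lambda t,L\sqrt\lambda\,x)$ is bounded by $e^{KL^2}$ on the polydisc $|t-\frac34|\le\frac12$, $|x|\le8$. Taking its Taylor polynomial of degree $KL^2$ and multiplying by $\tilde A$, we obtain a polynomial $\Gamma_\lambda$ such that
\begin{equation}\label{eq:poly}
\sqrt\lambda\,|\Gamma-\Gamma_\lambda|\ \text{ is negligible for }\ \lambda/2\le t\le\lambda,\quad|y|\le2L,\quad|x-y|\le4L\sqrt\lambda.
\end{equation}

\subsubsection*{Step 3. Preparation of the payoff}
Set
\[
\delta=2^{-7L},\qquad h_0=\delta^2/(4L^2).
\]
Let $g_1(x)$ be the average of $g$ over $[x-2^{-3L},x+2^{-3L}]$. Then $|g-g_1|\le2^{-2L}$ and $g_1\in W^{2,\infty}(\bR)$. The function $\varphi_1=g_1''-bg_1'-cg_1$ vanishes outside $[-L-1,L+1]$ and is bounded by $K2^{4L}$. Replacing $b$ and $c$ in $\varphi_1$ by polynomials changes it negligibly and gives $O(m)$ polynomial pieces of degree at most $n=\poly(L)$.

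We bisect each piece repeatedly. Let $q$ be its polynomial and $I$ a current interval with midpoint $x_I$. Discard $I$ if $|I|\le\delta$. Otherwise accept it if
\[
\sum_{j\ge1}|q^{(j)}(x_I)|\,(2|I|)^j/j!\le\tfrac12|q(x_I)|,
\]
and bisect it if not. If no complex root of $q$ lies within $6n|I|$ of $x_I$, then factorizing $q$ bounds the sum by $(e^{1/3}-1)|q(x_I)|$, so the test is passed. Hence at most $n(12n+1)$ intervals are bisected at each of the $O(L)$ levels. Finally, discard the accepted intervals with $|q(x_I)|\le\delta$.

Let $\varphi=q$ on the remaining $m\poly(L)$ intervals and $\varphi=0$ elsewhere. Since $m\le2^L$,
\[
\|\varphi_1-\varphi\|_{L^1}\le2^{-2L}\poly(L).
\]
Call a remaining interval a \emph{warm piece} if $\varphi>0$ on it and a \emph{cold piece} if $\varphi<0$. A \emph{cold interval} is a closed subinterval $I$ of a cold piece. The polynomial $\ell=-\varphi$ of that piece satisfies, for a moderate constant $\ell_I\ge\delta$,
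\begin{equation}\label{eq:tame}
|\ell(z)/\ell_I-1|\le\tfrac12\qquad\text{for complex $z$ with }\dist(z,I)\le|I|.
\end{equation}

\subsubsection*{Step 4. Melting times and their potentials}
The algorithm will \emph{skip} a set $\cN$ of cold points of measure at most $m\poly(L)\,\delta$. To every other cold point $y$ it will assign a \emph{melting time} $\mu(y)\in(0,\infty]$. Put $\mu=0$ at all remaining points and $\hat\varphi=\varphi\one_{\bR\setminus\cN}$. Define
\begin{align}
\Theta(t,x)&=\int\Gamma(t-\mu(y),x,y)\,\hat\varphi(y)\,dy,\notag\\
w(t,x)&=\int_0^t\Theta(r,x)\,dr=\int_0^t\!\!\int\Gamma(t-r,x,y)\,\hat\varphi(y)\one_{\{\mu(y)\le r\}}\,dy\,dr.\label{eq:w}
\end{align}
This is a form of the early exercise premium representation of \cite{Kim} and \cite{Jac}. The function $\Theta$ stands for $\partial_tu$.

\begin{lemma}\label{lem:verify}
Let $\gamma\ge0$. Suppose that, for $0<t\le1$, we have $\Theta(t,x)\ge-\gamma$ for all $x$ and $\Theta(t,x)\le\gamma$ whenever $t<\mu(x)$. Then $|u-g-w|\le\gamma+2^{-2L}\poly(L)$ on $[0,1]\times\bR$.
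\end{lemma}
\begin{proof}
Fix $(t,x)$. For $\tau\le t$ put $J(\tau)=\bE\int_0^\tau D_r\hat\varphi(X_r)\,dr$. It\^o's formula for $g_1$ and \eqref{eq:gauss} give
\[
\big|\bE[D_\tau g(X_\tau)]-g(x)-J(\tau)\big|\le2\|g-g_1\|_\infty+K\|\varphi_1-\hat\varphi\|_{L^1}\le2^{-2L}\poly(L).
\]
By \eqref{eq:w} and the strong Markov property,
\[
w(t,x)=\bE\Big[\int_0^\tau D_r\hat\varphi(X_r)\one_{\{\mu(X_r)\le t-r\}}\,dr+D_\tau w(t-\tau,X_\tau)\Big].
\]
The indicator removes only negative terms, and $w\ge-\gamma$. Hence $w(t,x)\ge J(\tau)-\gamma$ for every $\tau$.

The function $w$ is continuous, so $w\le\gamma$ on the closure of $\{(r,y):0\le r\le1,\ r<\mu(y)\}$. Let $\tau$ be the first time that $(t-r,X_r)$ enters this closure, or $t$ if it never does. The indicator equals one before $\tau$. Thus $w(t,x)\le J(\tau)+\gamma$ for this $\tau$.
\end{proof}

Melting times are assigned by arcs. An \emph{arc} is a monotone polynomial $s$ on a time interval $[r_0,r_1]$, with values in a cold piece, such that $|s'|$ is moderate and $|s'|\sqrt{r_1-r_0}\le1$. In particular,
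\begin{equation}\label{eq:holder}
|s(r)-s(r')|\le\sqrt{|r-r'|}.
\end{equation}
A nonconstant arc assigns $\mu(s(r))=r$. The \emph{potential} of an arc is
\[
\int_{r_0}^{r_1}\Gamma(t-r,x,s(r))\,\ell(s(r))\,|s'(r)|\,dr.
\]
It is continuous and nonnegative, and $\cG$ annihilates it away from the graph of the arc. The function $\Theta$ equals $P_t\varphi^+$ minus the potentials of all arcs. In particular $\Theta\le\|\varphi\|_\infty$.

\begin{lemma}\label{lem:eval}
Fix $t\in[h_0,1]$. The potential of an arc at time $t$, and the function $P_t(\varphi\one_I)$ for a warm piece $I$, can each be computed in $\poly(L)$ operations as a piecewise polynomial in $x$ with negligible uniform error.
\end{lemma}
\begin{proof}
For an arc, the times with $t-r\le\omega^2$ contribute a negligible amount. Split the rest according to the scale $\lambda$ with $\lambda/2<t-r\le\lambda$. By \eqref{eq:holder}, each part stays within $\sqrt\lambda$ of one of its points $z$. Replace $\Gamma$ by $\Gamma_\lambda$ for $|x-z|\le3L\sqrt\lambda$, and by zero otherwise. The part has mass at most a moderate multiple of $\lambda$, so \eqref{eq:gauss} and \eqref{eq:poly} make the error negligible. For a warm piece, take the scale $\lambda$ of $t$ and integrate $\Gamma_\lambda\varphi$ over $I\cap[x-3L\sqrt\lambda,x+3L\sqrt\lambda]$.
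\end{proof}

\subsubsection*{Step 5. The flux estimate and one time step}
We consider a front that moves to the left. Fronts that move to the right are treated by reflection. In the next lemma, a front entered $I$ a time $\sigma$ ago and is now at $s$. The constant $K_1$ does not depend on the size of the temperature $\Xi_*$ at the time of entry, provided that it is moderate.

\begin{lemma}\label{lem:flux}
Let $I=[x_-,x_+]$ be a cold interval with $|I|\ge\delta$. Let $s\in I$, $h_0\le\sigma\le1$ and $0\le\gamma\le\sqrt\omega$. Let $\Xi=P_\sigma\Xi_*-S$, where $\Xi_*$ is moderately bounded and $S(x)=\int\Gamma(\sigma-r,x,z)\,\nu(dr,dz)$ for a positive measure $\nu$ on $[0,\sigma]\times[s,\infty)$ of mass at most $2\ell_I(x_+-s)$. Suppose that
\[
\Xi_*\ge-\gamma\ \text{ on }\bR,\qquad\Xi_*\le\gamma\ \text{ on }(-\infty,x_+),\qquad\Xi\le\gamma\ \text{ on }(-\infty,s].
\]
Then
\begin{equation}\label{eq:flux}
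\Xi(s+y)\le\gamma+\ell_IBy\quad\text{for }0\le y\le R:=\frac{\sqrt\sigma}{L},\qquad B:=\frac{K_1L^2\min\{|I|,L\sqrt\sigma\}}{\sigma}.
\end{equation}
\end{lemma}
\begin{proof}
Put $F=P_\sigma\Xi_*$. For $z\ge s$ we have $p(r,s+y-z)\ge p(r,s-y-z)$. Since $|\partial_x\log A|\le K$ and $KR\le1$, it follows that
\[
S(s+y)\ge(1-Ky)S(s-y)\ge(1-Ky)\big(F(s-y)-\gamma\big).
\]
Therefore
\begin{equation}\label{eq:reflect}
\Xi(s+y)\le\gamma+Ky\sup_{|x-s|\le R}\big(|F(x)|+|F'(x)|\big).
\end{equation}
Let $\rho=\Xi_*^+\one_{[x_+,\infty)}$. Then $|\Xi_*-\rho|\le\gamma$, so the difference contributes at most $K\gamma/\sqrt\sigma$ to the supremum. By \eqref{eq:gauss}, the part of $\rho$ to the right of $s+3L\sqrt\sigma$ contributes a negligible amount. Let $\rho_0$ be the rest of $\rho$. If $\rho_0\ne0$, then $x_+-s\le3\min\{|I|,L\sqrt\sigma\}$.

For $|x-s|\le R$ and $s\le z\le s+3L\sqrt\sigma$ we have $|\partial_x\log\Gamma(\sigma,x,z)|\le3L/\sqrt\sigma=3/R$. So $\Gamma(\sigma,\cdot,z)$ varies by a factor at most $e^6$ on $[s-R,s+R]$. As $\rho_0\ge0$, this gives
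\[
\sup_{|x-s|\le R}\big(P_\sigma\rho_0+|\partial_xP_\sigma\rho_0|\big)\le\frac K{R^2}\int_{s-R}^sP_\sigma\rho_0\,dx.
\]
To the left of $s$ we have $P_\sigma\rho_0\le F+\gamma\le S+2\gamma$. By \eqref{eq:gauss}, $\int S\,dx\le K\ell_I(x_+-s)$. So the contribution of $\rho_0$ is at most
\[
KL^2\sigma^{-1}\big(\ell_I\min\{|I|,L\sqrt\sigma\}+\gamma\big).
\]
Finally $\ell_I\min\{|I|,L\sqrt\sigma\}\ge\delta^2/2$, which absorbs the negligible term and the terms in $\gamma$. Now \eqref{eq:flux} follows from \eqref{eq:reflect}.
\end{proof}

With the time step $h=\sigma/L^8$, the numbers $B$ and $1/B$ are moderate and
\begin{equation}\label{eq:small}
h\le L^{-8},\qquad B\sqrt h\le K_1/L,\qquad Bh\le K_1|I|/L,\qquad R\ge2L\sqrt h.
\end{equation}
This is the smallness that the Volterra equation needs. Given $s_0\in I$, initial data $\xi$ and a speed $v$, define
\[
s_v(t)=s_0-\int_0^tv(r)\,dr,\qquad\Xi_v(t,x)=P_t\xi(x)-\int_0^t\Gamma(t-r,x,s_v(r))\,\ell(s_v(r))\,v(r)\,dr.
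\]
Here the polynomial $\ell$ is continued beyond $I$ if necessary.

\begin{lemma}\label{lem:step}
Let $I$, $B$ and $h$ be as above, and let $s_0\in I$. Let $\xi$ be a compactly supported piecewise polynomial with $\poly(L)$ pieces and $0\le\xi(y)\le\ell_IB(y-s_0)^+$. In $\poly(L)$ operations one can compute a piecewise polynomial $\hat v$ on $[0,h]$, with $O(L^2)$ pieces and $0\le\hat v\le KB$, with the following properties. For $0<t\le h$, the negative part of $\Xi_{\hat v}(t,\cdot)$ is negligible, and $\Xi_{\hat v}(t,x)$ is negligible for $x\le s_{\hat v}(t)$.
\end{lemma}
\begin{proof}
Dividing $\xi$ and $\ell$ by $\ell_I$, we assume $\ell_I=1$.

\emph{A holomorphic fixed point.} Put $N(t,z)=\int\partial_x\Gamma(t,z,y)\xi(y)\,dy$. Writing $s=s_v$, define
\begin{equation}\label{eq:Phi}
\Phi[v](t)=\frac2{\ell(s(t))}\Big(N(t,s(t))-\int_0^t\partial_x\Gamma(t-r,s(t),s(r))\,\ell(s(r))\,v(r)\,dr\Big).
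\end{equation}
If $\bar v$ is the mean of $v$ on the segment $[r,t]$, then
\begin{equation}\label{eq:vk}
\partial_x\Gamma(t-r,s(t),s(r))=\frac{e^{-(t-r)\bar v^2/4}}{\sqrt{4\pi(t-r)}}\Big(\frac{\bar v}2A+\partial_xA\Big)(t-r,s(t),s(r)).
\end{equation}
We consider $\Phi$ in the supremum norm on two spaces. One consists of bounded measurable real functions on $(0,h]$. The other consists of bounded holomorphic functions, real on the real axis, on the sector $|\arg t|<\pi/4$, $0<|t|<2h$, with integrals taken along rays. The following estimates hold in both.

For $|z-s_0|\le\sqrt{|t|}$, real $y$ and $j=1,2$, Lemma \ref{lem:kernel} gives $|\partial_x^j\Gamma(t,z,y)|\le K|t|^{-(j+1)/2}e^{-(y-s_0)^2/8|t|}$. Hence
\[
|N|\le K_2B,\qquad|\partial_zN|\le K_2B|t|^{-1/2}.
\]
Let $Q=8K_2B$ and $\|v\|\le Q$. By \eqref{eq:small}, $|s(t)-s_0|\le Q|t|\le\min\{\sqrt{|t|},|I|/2\}$. So \eqref{eq:tame} gives $\frac12\le|\ell(s)|\le\frac32$ and $|\ell'(s)|\le1/|I|$. By \eqref{eq:vk}, the integral in \eqref{eq:Phi} is at most $K(Q+1)Q\sqrt h\le KQ/L$. Thus $\|\Phi[v]\|\le\frac34Q$.

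A change of $v$ of norm $d$ changes $\bar v$ by at most $d$ and $s(t)$ by at most $|t|d$. By the same bounds, the Lipschitz constant of $\Phi$ on the ball $\|v\|\le Q$ is at most
\[
K\big((Q+1)\sqrt h+Qh/|I|\big)\le K/L.
\]
So $\Phi$ has a holomorphic fixed point $v$ with $\|v\|\le\frac34Q$.

\emph{The fixed point is an exact front.} We use the jump relation for single layer heat potentials, see Chapter 8 of \cite{Fr64}. It also holds for $\Gamma$, because $\partial_x(p(A-1))=O(t^{-1/2})$ is integrable in time. It states that $\partial_x\Xi_v(t,s(t)\pm)$ equals the bracket in \eqref{eq:Phi} plus or minus $\frac12\ell(s)v$. Hence
\[
\partial_x\Xi_v(t,s(t)-)=0,\qquad\partial_x\Xi_v(t,s(t)+)=\ell(s(t))v(t).
\]
Let $E(t)=\int_{-\infty}^{s(t)}\Xi_v^2\,dx$. Integrate by parts and use $\Xi_v(t,s(t))^2\le2\|\Xi_v\|_2\|\partial_x\Xi_v\|_2$, with norms over $(-\infty,s(t))$. This gives $E'\le K(1+Q^2)E$. Since $E(0+)=0$, we get $\Xi_v=0$ for $x\le s(t)$. The maximum principle then gives $\Xi_v\ge0$ for $x>s(t)$, and the second jump relation gives $v\ge0$.

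\emph{Computation.} Let $n=2L^2$ and $h'=2^{-n}h$. Let $\Pi$ be Chebyshev interpolation of degree $n$ on each interval $[2^{-i-1}h,2^{-i}h]$, $0\le i<n$, with value zero on $(0,h')$. Put $v^\circ=v\one_{[h',h]}$. The Bernstein ellipses of parameter $2$ lie in the sector, so $\Pi v-v^\circ$ is negligible.

The difference $\Phi[v^\circ]-\Phi[v]$ is also negligible on $[h',h]$. Indeed, $s$ changes by at most $Qh'$, so $N$ changes by at most $KQ^2\sqrt{h'}$. The mean $\bar v$ is unchanged for $r\ge h'$, and the times $r<h'$ contribute at most $K(Q+1)Q\sqrt{h'}$.

Start with $v_0=0$ and let $v_{j+1}=\Pi\Phi[v_j]$, where the nodal values are computed with negligible error as follows. Replace $A$ by $\tilde A$. In $N$, substitute $y=s_0+\sqrt t\,y'$, cut off at $y'=4L$, and replace the Gaussian by a Taylor polynomial. In \eqref{eq:vk}, replace the exponential by a Taylor polynomial. The remaining integrands are piecewise polynomials, multiplied in the second case by half-integer powers of $t-r$. They are integrated exactly in $\poly(L)$ operations.

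Since $\|\Pi\|\le K\log L$ and $\Phi$ has Lipschitz constant $K/L$, the norm $\|v_{j+1}-v^\circ\|$ is at most $\frac18\|v_j-v^\circ\|$ plus a negligible term. So the iterates stay in the ball, and $v_{L^2}-v^\circ$ is negligible. Let $\hat v=Q$ on $[0,h')$. On $[h',h]$ let $\hat v$ be $v_{L^2}$ plus a negligible constant that bounds this error. Then $0\le v\le\hat v\le Q$ and $s_{\hat v}\le s_v$. Moreover, $s_v-s_{\hat v}\le d$ for a negligible $d$.

By \eqref{eq:gauss}, moving the curve by $d$ changes the potential by at most $KQ\int_0^1\min\{r^{-1/2},d/r\}\,dr$, which is negligible. The change of density has a negligible effect as well. So $\Xi_{\hat v}-\Xi_v$ is negligible, and the lemma follows.
\end{proof}

\subsubsection*{Step 6. One front}
\begin{lemma}\label{lem:front}
Let $0<H\le1$. Let $I_1,\dots,I_k$ be disjoint cold intervals, ordered from right to left, and let $\alpha$ be the right endpoint of $I_1$. Let $\eta\ge0$ be a moderately bounded piecewise polynomial with $n$ pieces, supported in $[\alpha,\alpha+1]$. Suppose that $n$ and $k$ are moderate. In $(n+k)\poly(L)$ operations one can compute a nonincreasing right-continuous function $s:[0,H]\to[-\infty,\alpha]$ such that:
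\begin{itemize}
\item[(i)] $s$ consists of $k\poly(L)$ arcs and constant parts, and no arc starts before time $h_0$;
\item[(ii)] its jumps, including that from $\alpha$ to $s(0)$, pass over a length at most $3\delta$ of each $I_j$;
\item[(iii)] the function $\Xi$, defined as $P_t\eta$ minus the potentials of the arcs, is negligible for $x\le s(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
We maintain a number $\gamma$, initially zero, such that up to the current time
\begin{equation}\label{eq:inv1}
\Xi(t,\cdot)\ge-\gamma\ \text{ on }\bR,\qquad\Xi(t,\cdot)\le\gamma\ \text{ on }(-\infty,s(t)).
\end{equation}
A jump of $s$ to the left preserves \eqref{eq:inv1}. We always have $\Xi\le\|\eta\|_\infty$.

\emph{Stages.} We treat the intervals in turn, one in each stage, and stop when time $H$ is reached. If all intervals are used up earlier, we put $s=-\infty$ from then on. Suppose that the stage for $I=[x_-,x_+]$ starts at time $t_*$. If $|I|\le3\delta$, jump over $I$. Otherwise jump to $x_+-\delta$ and wait there for a time $h_0$. By the tail estimate, waiting adds a negligible amount to $\gamma$. Then repeat the following step.

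Let $t$ be the current time, $s_0=s(t)$ and $\sigma=t-t_*\ge h_0$. Lemma \ref{lem:flux} applies with $\Xi_*=\Xi(t_*,\cdot)$ and the arcs of the current stage. On $[s_0,s_0+R]$, compute a piecewise polynomial $\tilde\Xi$ with $\poly(L)$ pieces that is within a negligible $\gamma'$ of $\Xi(t,\cdot)$. We explain below how to do this. Put
\[
\xi=(\tilde\Xi-\gamma-\gamma')^\oplus\,\one_{[s_0,s_0+R]},\qquad\xi_{\rm far}=\Xi(t,\cdot)^+\,\one_{(s_0+R,\infty)}.
\]
By \eqref{eq:flux}, $0\le\xi\le\ell_IB(y-s_0)^+$. Use Lemma \ref{lem:step} to continue the front by $s(t+r)=s_{\hat v}(r)$ for $0\le r\le h=\sigma/L^8$. If the front reaches $x_-+\delta$, find by bisection a time at which it lies in $[x_-,x_-+\delta]$, and end the stage at that time. By \eqref{eq:small}, the retained polynomial pieces are arcs.

The semigroup property gives
\[
\Xi(t+r,\cdot)=P_r\big(\Xi(t,\cdot)-\xi-\xi_{\rm far}\big)+P_r\xi_{\rm far}+\Xi_{\hat v}(r,\cdot).
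\]
By construction, $|\Xi(t,\cdot)-\xi-\xi_{\rm far}|$ is at most $\gamma$ plus a negligible term, and $P_r$ is a contraction. The second term is nonnegative, and it is negligible to the left of $s_0$ because $R\ge2L\sqrt h$. The third term is controlled by Lemma \ref{lem:step}. So \eqref{eq:inv1} persists when $\gamma$ is increased by a negligible amount that does not depend on $\gamma$.

Each step multiplies $\sigma$ by $1+L^{-8}$, and $h_0\le\sigma\le1$. Hence a stage has $O(L^9)$ steps. The total number of steps is moderate, so $\gamma$ remains negligible. In particular $\gamma\le\sqrt\omega$ throughout, as Lemma \ref{lem:flux} requires. This proves (i)--(iii).

\emph{Cost.} It remains to compute $\tilde\Xi$ in $\poly(L)$ operations. The current stage has $\poly(L)$ arcs, which are handled by Lemma \ref{lem:eval}. Keep the older sources in a list: first the pieces of $\eta$ from right to left, placed at time zero, and then the arcs of the finished stages, with a minus sign. Along the list, time $r$ is nondecreasing and position $y$ is nonincreasing, with $y\ge s_0$. With each entry store the running sums of the moments of $r^iy^j$, up to the degree of the polynomials $\Gamma_\lambda$. This costs $\poly(L)$ operations per entry.

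All these sources have $t-r\ge\sigma$. For each scale $\lambda\ge\sigma$, consider those with $\lambda/2<t-r\le\lambda$. Omit the ones to the right of a level between $s_0+3L\sqrt\lambda$ and $s_0+4L\sqrt\lambda$, and replace $\Gamma$ by $\Gamma_\lambda$ for the rest. Since $R\le\sqrt\lambda$, the error on $[s_0,s_0+R]$ is negligible by \eqref{eq:gauss} and \eqref{eq:poly}. The retained sources form a contiguous stretch of the list, in which at most two entries are cut. Its ends are found by binary search and bisection. Its contribution is one polynomial in $x$, obtained from a difference of running sums and from the two cut entries.
\end{proof}

\subsubsection*{Step 7. All fronts}
Let $t_0=h_0$ and $t_{j+1}=\min\{1,(1+\frac1{4L^4})t_j\}$. We reach time $1$ after $O(L^5)$ rounds. At time $t_j$, each cold point has been skipped, has melted, or belongs to a closed set $C_j$ that has at most one interval in each cold piece. We maintain a negligible $\gamma_j$ such that
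\begin{equation}\label{eq:inv2}
\begin{aligned}
&\Theta\ge-\gamma_j\ \text{ on }(0,t_j]\times\bR,\qquad\Theta\le\gamma_j\ \text{ on }(0,t_j]\times C_j,\\
&\Theta(t,x)\le\gamma_j\ \text{ if $x$ has melted and }0<t\le\mu(x).
\end{aligned}
\end{equation}
Later arcs do not affect $\Theta$ at these times. Initially, skip a length $\delta$ at both ends of each cold piece, and let $C_0$ be the rest. No point melts before $t_0$, and \eqref{eq:inv2} holds for $j=0$ by the tail estimate.

We now describe round $j$. Put $\Delta=\sqrt{t_j}/L$ and $H=t_{j+1}-t_j$, so that $\Delta\ge2L\sqrt H$.

\emph{Narrow gaps carry negligible heat.} Consider a gap of $C_j$ of length less than $\Delta$, with midpoint $x_0$. By \eqref{eq:inv2}, $\Theta\le\gamma_j$ at its endpoints and on the arcs inside it, up to time $t_j$. On the gap the function
\[
\gamma_j+2\|\varphi\|_\infty\,e^{-t/\Delta^2}\cos\frac{\pi(x-x_0)}{2\Delta}
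\]
is a supersolution of $\cG$, because the cosine is at least $1/\sqrt2$ and $\Delta\le1/L$. It exceeds $\Theta$ near $t=0$. The maximum principle, applied off the arcs, gives $\Theta(t_j,\cdot)\le\gamma_j+2\|\varphi\|_\infty e^{-L^2}$ on the gap.

Fill in all such gaps. This produces closed intervals, called \emph{blocks}, at mutual distance at least $\Delta$. By Lemma \ref{lem:eval} and (F2), compute a piecewise polynomial $\tilde\Theta$ negligibly close to $\Theta(t_j,\cdot)$. Choose $\gamma'$, equal to $\gamma_j$ plus a negligible term, such that $\tilde\Theta\ge-\gamma'$ everywhere and $\tilde\Theta\le\gamma'$ on the blocks. Put $\eta=(\tilde\Theta-\gamma')^\oplus$. Then $\eta$ vanishes on the blocks, and
\begin{equation}\label{eq:eta}
|\Theta(t_j,\cdot)-\eta|\ \text{ is at most $\gamma_j$ plus a negligible term.}
\end{equation}

\emph{The two fronts of a block.} For a block $[\alpha_-,\alpha_+]$, apply Lemma \ref{lem:front} to the intervals of $C_j$ in the block and the data $\eta\one_{[\alpha_+,\alpha_++\Delta]}$. This gives $s_+$ and $\Xi_+$. The reflected lemma, with data $\eta\one_{[\alpha_--\Delta,\alpha_-]}$, gives a nondecreasing $s_-$ and $\Xi_-$. Time is measured from $t_j$.

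If $s_+(H)-s_-(H)>\delta$, put $H'=H$ and let $C_{j+1}$ contain $C_j\cap[s_-(H),s_+(H)]$. Otherwise find, by search and bisection, a time $H'\le H$ such that $s_-<s_+$ on $[0,H')$ and $s_+(H')-s_-(H')\le\delta$. In this case the block contributes nothing to $C_{j+1}$. In both cases keep the arcs up to time $H'$, and skip every point of $C_j$ in the block that neither melts nor enters $C_{j+1}$. By monotonicity, the two fronts melt disjoint sets, apart from endpoints. By Lemma \ref{lem:front}(ii), a length at most $7\delta$ is skipped in each cold piece.

\emph{The invariant.} Let $\Theta'$ be $P_t\eta$ minus the potentials of all arcs kept in this round. Then
\begin{equation}\label{eq:split}
\Theta(t_j+t,\cdot)=P_t\big(\Theta(t_j,\cdot)-\eta\big)+\Theta'(t,\cdot).
\end{equation}
Fix a block, and let $0<t<H'$ and $s_-(t)\le x\le s_+(t)$. At this point, $\Theta'-\Xi_--\Xi_+$ comes only from data and arcs at distance at least $\Delta$. By the tail estimate and Lemma \ref{lem:front}(iii), $\Theta'$ is negligible there, and by continuity on the closure of this region.

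In particular, $\Theta'$ is negligible on all kept arcs. Off these arcs it solves $\cG[\Theta']=0$. It is nonnegative for $t\le h_0$ and tends to zero as $|x|\to\infty$. By the maximum principle, its negative part is negligible on $(0,H]\times\bR$. Every point that melts in this round lies between the two fronts of its block until it melts, and every point of $C_{j+1}$ does so throughout the round. Hence \eqref{eq:eta} and \eqref{eq:split} give \eqref{eq:inv2} for $j+1$, with $\gamma_{j+1}-\gamma_j$ negligible.

\emph{Cost.} Each round creates $m\poly(L)$ arcs. This number does not depend on the number of pieces of $\eta$. So there are $m\poly(L)$ arcs in total, and each $\eta$ has $m\poly(L)$ pieces. The degrees do not grow from round to round, since $\tilde\Theta$ is built only from the warm pieces and the arcs. The windows $[\alpha_+,\alpha_++\Delta]$ have disjoint interiors, and so do their left counterparts. Hence all calls of Lemma \ref{lem:front} together cost $m\poly(L)$ operations.

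At time $1$, put $\mu=\infty$ on the last set $C_j$, and count the finitely many endpoints of arcs as skipped. The skipped set has measure at most $m\poly(L)\,\delta$. Lemma \ref{lem:verify} now gives
\begin{equation}\label{eq:final}
|u-g-w|\le2^{-2L}\poly(L).
\end{equation}

\subsubsection*{Step 8. The network}
By \eqref{eq:w}, $w$ is a sum of $m\poly(L)$ integrals of the form
\[
\int_{r_0}^{r_1}\!\!\int_{s(r)}^{y_0}\Gamma(t-r,x,y)\,\varphi(y)\,dy\,dr,
\]
or their reflections. Here $\varphi$ is one polynomial, and $s\le y_0$ is a constant or a nonincreasing arc. A warm piece gives one such integral. An arc gives one for its own time interval and one for all later times.

The times with $t-r\le\omega^2$ contribute a negligible amount. For each scale $\lambda$, put $\varrho=3L\sqrt\lambda$ and
\begin{gather*}
r_-=\clip(t-\lambda;r_0,r_1),\qquad r_+=\clip(t-\lambda/2;r_0,r_1),\qquad z=s(r_-),\\
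x'=\clip(x;z-\varrho,z+\varrho),\qquad y_\pm=\clip(x\pm\varrho;z,y_0).
\end{gather*}
We approximate the contribution of $\lambda/2<t-r\le\lambda$ by
\begin{equation}\label{eq:cell}
\int_{r_-}^{r_+}\Big(\int_{s(r)}^z\Gamma_\lambda(t-r,x',y)\varphi(y)\,dy+\int_{y_-}^{y_+}\Gamma_\lambda(t-r,x,y)\varphi(y)\,dy\Big)\,dr.
\end{equation}
By \eqref{eq:holder}, $0\le z-s(r)\le\sqrt\lambda$. So $\Gamma_\lambda$ is integrated only where \eqref{eq:poly} holds. If $x'\ne x$, then both $x$ and $x'$ are at distance at least $2L\sqrt\lambda$ from $[s(r),z]$. The part of $[z,y_0]$ that is left out is at distance at least $\varrho$ from $x$. Hence the error is negligible by \eqref{eq:gauss}. The expression \eqref{eq:cell} is a polynomial in the eight variables $t,x,x',z,r_\pm,y_\pm$, and its coefficients are computed in $\poly(L)$ operations.

Similarly, if $g$ has polynomials $q_j$ on the intervals $[x_{j-1},x_j]$, then
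\[
g(x)=\sum_j\big(q_j(\clip(x;x_{j-1},x_j))-q_j(x_{j-1})\big).
\]
We omit the intervals shorter than $\omega$, with negligible error.

Each of the polynomials $q_j$, $\varphi$, $s$ and $\Gamma_\lambda$ is bounded by $2^{\poly(L)}$ on a box with sides at least $2^{-\poly(L)}$ within distance $KL$ of the origin. For an arc, use its interval in Lemma \ref{lem:step} before any cut. So all coefficients, all intermediate values for $(t,x)\in[0,1]\times[-L,L]$, and all Lipschitz constants in these formulas are at most $2^{\poly(L)}$.

Clips are exact ReLU networks. Implement each product by (F3) with accuracy $2^{-\poly(L)}$, run the $m\poly(L)$ terms in parallel, and add them. The resulting network is negligibly close to $g+w$ and has the stated size, depth and weights. Together with \eqref{eq:final}, this proves Theorem \ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:act}}\label{pf:act}
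All neuron inputs of $f$, and the Lipschitz constants of all its tails, are bounded by some $M=2^{\poly(L)}$. Let $\chi(z)=(3z-z^3)/2$. This odd function is increasing on $[-1,1]$. It satisfies $\chi(z)\ge\frac{11}8z$ on $[0,\frac12]$ and $0\le1-\chi(z)\le\frac58(1-z)$ on $[\frac12,1]$. Hence, for the $j$-fold iterate $\chi^{\circ j}$, the polynomial $\frac x2(1+\chi^{\circ j}(x/2M))$ is within $KM2^{-j/K}$ of $x^+$ on $[-2M,2M]$. Replace every ReLU by this polynomial with $j=\poly(L)$. We obtain a computation with $N\poly(L)$ sums and squares, of depth $\poly(L)$, that is within $2^{-L-1}$ of $f$.

Choose $x_1,x_2$ with $\psi'(x_1)\ne0$ and $\psi''(x_2)\ne0$. As $h\to0$, locally uniformly,
\[
\frac{\psi(x_1+hx)-\psi(x_1)}{h\psi'(x_1)}\to x,\qquad\frac{\psi(x_2+hx)-2\psi(x_2)+\psi(x_2-hx)}{h^2\psi''(x_2)}\to x^2.
\]
This device is standard, see \cite{KL}. Each identity or square needs at most two neurons, whatever the accuracy. Taking $h$ small proves the claim. \qed

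\subsection{Proof of Theorem \ref{thm:rates}}\label{pf:rates}
The coefficients are bounded, so $\bE\sup_{r\le T}e^{2C|X_r|}\le K$ for $x\in\Omega$. By \eqref{eq:value}, the solution $\tilde u$ for another payoff $\tilde g$ satisfies
\begin{equation}\label{eq:stab}
\sup_{[0,T]\times\Omega}|u-\tilde u|\le K\sup_{y\in\bR}e^{-2C|y|}|g(y)-\tilde g(y)|.
\end{equation}
Let $\varrho=\lceil\log(1/\eps)\rceil$. We interpolate $g$ on $[-\varrho,\varrho]$ at Chebyshev points that include the endpoints of each subinterval, so the interpolant $\tilde g$ is continuous.

Under Assumption \ref{ass:an}, use $K\varrho$ subintervals of length at most $1/(2C)$ that respect the given breakpoints, and degree $K\varrho$. Under Assumption \ref{ass:Ck}, use $K\varrho\,\eps^{-1/k}$ equal subintervals and degree $k$. By (F1) in the first case and Taylor's theorem in the second, $|g-\tilde g|\le K\eps e^{C|y|}$ on $[-\varrho,\varrho]$. Extend $\tilde g$ linearly to zero at $\pm(\varrho+1)$, and by zero beyond. Then the right side of \eqref{eq:stab} is at most $K\eps$.

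By Markov's inequality, $\tilde g\in\cP_{m,L}$ with $L=K\varrho$, where $m\le K\varrho$ in the first case and $m\le K\varrho\,\eps^{-1/k}$ in the second. Apply Theorem \ref{thm:main}, and replace $\eps$ by $\eps/K$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
We use the usual argument with a hidden bump. Choose $2n$ nonnegative smooth functions $g_j$ with disjoint supports in $[0,1]$, with maxima $n^{-k}/K$, and with all derivatives up to order $k$ bounded by one. Starting from $0$, the diffusion reaches $1$ before time $T$ with positive probability. Stopping at the maximum point of $g_j$ shows that the corresponding value satisfies $u_j(T,0)\ge n^{-k}/K$.

Run the algorithm on $g=0$, whose value is zero. For some $j$, with probability at least $1/2$ it evaluates no point in the support of $g_j$. On this event, with the same random choices, its outputs for $0$ and for $g_j$ coincide. Adding the two mean errors gives $2\eps\ge u_j(T,0)/2$. \qed

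\subsection{Proof of Theorem \ref{thm:primal}}\label{pf:primal}
For $(t,x)\in[0,T]\times M_x$, put $\phi(y)=\tilde V(t,y)+xy$. This function is convex, because $\tilde U$ is convex and $e^{X_\tau}$ is proportional to the starting value $y$. Also $\phi(y)\ge\tilde U(y)+(x-\underline x)y$, with $\tilde U\ge0$ and $\tilde U(0+)=\infty$, while $\phi$ is locally bounded uniformly in $(t,x)$. So the infimum in \eqref{eq:dual} is attained in a fixed interval $[y_0,y_0+d_0]\subset(0,\infty)$, on which $\phi$ has Lipschitz constant at most $K$.

Let $\eta>0$ be small. Theorem \ref{thm:rates}, together with networks for $\log y$ and $xy$ from (F1) and (F3), gives a network $\hat\phi(t,x,y)$ within $\eta$ of $\phi$ on this interval, at cost $N(\eta)$. We perform a continuous version of ternary search. Put $d_j=(2/3)^jd_0$, $y_j'=y_j+d_j/3$, $y_j''=y_j+2d_j/3$, and
\[
y_{j+1}=y_j+\frac{d_j}3\,\chi_j,\qquad\chi_j=\clip\Big(\frac{\hat\phi(y_j')-\hat\phi(y_j'')}\eta;0,1\Big).
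\]
The interval $[y_{j+1},y_{j+1}+d_{j+1}]$ lies in $[y_j,y_j+d_j]$ and contains $y_j'$ and $y_j''$.

If part of the left third is removed, then $\chi_j>0$, so $\phi(y_j')\ge\phi(y_j'')-2\eta$. By convexity, $\phi\ge\phi(y_j')-2\eta$ on the left third. If part of the right third is removed, then $\chi_j<1$, and in the same way $\phi\ge\phi(y_j'')-3\eta$ on the right third. So each step raises the minimum of $\phi$ over the current interval by at most $3\eta$. Therefore
\[
|\hat\phi(y_J)-V(t,x)|\le(3J+1)\eta+Kd_J.
\]
Take $J=\lceil K\log(1/\eps)\rceil$ and $\eta=\eps/(8J)$. The function $f=\hat\phi(y_J)$ is a network in $(t,x)$ made of $2J+1$ copies of $\hat\phi$, and it has the required size and accuracy. \qed

\section{Conclusions}\label{sec:conclusions}
For time-homogeneous variational inequalities in one space dimension with analytic coefficients, unknown free boundaries add only logarithmic factors to the cost of approximating the payoff by piecewise polynomials. This gives exponential convergence for American options with piecewise analytic payoffs, the optimal power of the accuracy for $C^k$ payoffs, and the same upper bounds for optimal investment and stopping through duality.

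The exponent $\kappa$ in our proof is large, and we make no claim about the practical speed of the algorithm or about training by gradient descent. The proof uses the fact that the stopping region shrinks as the time to expiry grows, and that its boundary consists of points at each time. Time-dependent data and several space dimensions are not covered and would need further ideas.

\end{document}
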